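# Optimal Robustness Certificates for Adversarially Robust Kernel Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarially robust kernel smoothing (ARKS) comes with a certificate that bounds the expected log-loss under Wasserstein shift, up to a statistical remainder of order at least $N^{-1/2}$. We show that the same certificate holds with a much smaller remainder. For a fixed model the remainder is of order $\ln(1/\delta)/N$, and we find the optimal constant. Over an arbitrary model class, the confidence term keeps this constant up to a factor arbitrarily close to one, and the Rademacher complexity is replaced by an offset complexity. Over all continuous losses on $[0,1]^d$, the optimal remainder for the Gaussian kernel has order $N^{-4/(d+4)}$ if $d<4$ and $N^{-2/d}$ if $d>4$. We also certify the expected loss itself, with a sharp dependence on the size of the shift.

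## 1 Introduction

A model is trained on a sample from a distribution $P_0$ and is often deployed under a different distribution $P$. A *robustness certificate* bounds the loss under every $P$ near $P_0$ by a quantity computed from the sample. Such a bound pays once for the shift and once for the finite sample. This paper is mainly about the second cost.

Zhu, Kouridi, Nemmour and Schölkopf (2022) introduced ARKS, which trains a model by minimizing

$$
\hat V_\theta:=\frac1N\sum_{i=1}^N l^k_\theta(\xi_i),\qquad l^k_\theta(x):=\sup_u\, l_\theta(u)\,e^{-c(u,x)/\sigma}. \tag{1}
$$

Here $c$ is a transport cost and $\sigma>0$ is a bandwidth. Their main guarantee has the form

$$
\sup_{W_c(P,P_0)\le\rho}\mathbb E_P\ln l_\theta\ \le\ \ln \hat V_\theta+\frac\rho\sigma+t
\qquad\text{for all }\theta\in\Theta,\ \rho\ge0. \tag{2}
$$

We call $t$ a *valid remainder* if (2) holds with probability at least $1-\delta$. Assuming $|\ln l^k_\theta|\le M$, they prove that

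$$
t=C'\sqrt{\frac{\ln(1/\delta)}N}+2\mathcal R_N \tag{3}
$$

is valid, where $\mathcal R_N$ is the Rademacher complexity of $\{\ln l_\theta^k\}$. For a single model, the second term is absent.

**Contribution.** We keep the algorithm and the first two terms on the right of (2), and improve the guarantee as follows.

1. For a single model, we replace (3) by $\kappa\,(1-\delta^{1/N})\le\kappa\ln(1/\delta)/N$ with an explicit constant $\kappa$. We prove that this constant is optimal (Propositions 5.1 and 5.2).
2. For any class, we obtain the confidence term $(1-\eta)^{-2}\kappa\ln(1/\delta)/N$, with $\eta$ arbitrarily small, plus an offset complexity. The total is $o(N^{-1/2})$ for every Donsker class and $O(D\ln N/N)$ for Lipschitz models with $D$ parameters (Propositions 5.1 and 5.3).
3. For the class of all losses, we give matching upper and lower bounds on the remainder, apart from a logarithm in one critical dimension (Proposition 5.4). The bounds cover the Gaussian and Laplacian kernels.
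4. A bound on $\mathbb E_P\ln l_\theta$ does not bound $\mathbb E_Pl_\theta$. We show that the ARKS objective certifies the latter as well, and we find the best possible dependence on $\rho$ (Proposition 5.5).

**Notation.** The data space $\mathcal X$ is a compact metric space. The cost $c\ge0$ is continuous with $c(x,x)=0$, and $W_c(P,P_0)$ is the minimum of $\mathbb E\,c(U,X)$ over couplings of $U\sim P$ and $X\sim P_0$. A *loss* is a continuous function $l\ge0$ that is not identically zero.

The sample $\xi_1,\dots,\xi_N$ is i.i.d. from $P_0$, with empirical distribution $\hat P_N$, and $\delta\in(0,1)$. The $\varepsilon_i$ are independent uniform signs. We write $Pf=\int f\,dP$, $\bar f=f-P_0f$ and $\operatorname{osc}f=\sup f-\inf f$. Variances are taken under $P_0$. Since $C(\mathcal X)$ is separable, all suprema over losses reduce to countable ones.

## 2 The $k$-Transform

The function $l^k$ in (1) is the *$k$-transform* of $l$ for the kernel $k=e^{-c/\sigma}$. The costs $\|u-x\|_2^2$ and $\|u-x\|_2$ give the Gaussian and Laplacian kernels. Put $g_\theta=\ln l_\theta^k$. This function is continuous, and

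$$
\ln l_\theta(u)\le g_\theta(x)+c(u,x)/\sigma\qquad\text{for all }u,x. \tag{4}
$$

Integrating (4) against an optimal coupling gives $\mathbb E_P\ln l_\theta\le P_0g_\theta+W_c(P,P_0)/\sigma$. Hence (2) holds whenever

$$
\Delta_N:=\sup_{\theta\in\Theta}\big\{P_0g_\theta-\ln\hat P_Ne^{g_\theta}\big\}\le t. \tag{5}
$$

Throughout, $\Omega>0$ is a number such that

$$
\operatorname{osc}g_\theta\le\Omega\qquad\text{for all }\theta\in\Theta. \tag{6}
$$

Under the assumption of Zhu et al. one may take $\Omega=2M$. No assumption on the losses is needed, however. We always have $e^{-\max c/\sigma}\sup l\le l^k\le\sup l$, so (6) holds with $\Omega=\max c/\sigma$.

## 3 Certificates in Distributionally Robust Learning

Certificates of the Lagrangian form (2) go back to Sinha et al. (2018). Their statistical term is of order $N^{-1/2}$, as are those of Lee and Raginsky (2018) and, for general costs and reweighted adversaries, Birrell and Shen (2026). Azizian et al. (2023) and Le and Malick (2024) remove the additive term by enlarging the radius by order $N^{-1/2}$. Gao (2023) obtains remainders near $1/N$ for the unshifted risk, again with a radius near $N^{-1/2}$. Our bounds leave the radius unchanged.

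Certificates that hold for all losses are usually derived from the convergence of $W_c(\hat P_N,P_0)$, as in Mohajerin Esfahani and Kuhn (2018). For the cost $\|u-x\|_2^p$ on $[0,1]^d$, the worst-case rate is $N^{-1/2}$ if $d<2p$ and $N^{-p/d}$ if $d>2p$ (Fournier and Guillin, 2015). We show that the remainder in (2) is polynomially smaller in the first regime and has the same order in the second.

The source of the gain is that $\ln\hat P_Ne^g$ exceeds $\hat P_Ng$ by a multiple of the sample variance. The proof of (3) discards this excess. It is well known that a variance penalty can absorb sampling fluctuations (Maurer and Pontil, 2009; Duchi and Namkoong, 2019). Those results could be used to get remainders near $1/N$ for finite or parametric classes, though not the optimal constant or the lower bounds below.

We measure the size of a class by a variant of the offset complexity of Liang et al. (2015). Kanade et al. (2022) proved exponential-tail excess risk bounds in terms of such complexities.

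## 4 Two Inequalities for Fast Certificates

We first introduce the constant that governs the remainder.

**Definition 1 (Certificate constant).** For $\Omega>0$, let $\kappa(\Omega)$ be the unique $\kappa>0$ such that

$$
\kappa\Big(1-e^{-(e^\Omega-1)/\kappa}\Big)=\Omega .
$$

Set $\kappa(0)=1$. When no argument is shown, $\kappa$ means $\kappa(\Omega)$.

**Lemma 4.1 (Linearization).** *The function $\kappa(\cdot)$ is well defined and nondecreasing. For $\Omega>0$,*

$$
\max\{1,\Omega\}<\kappa\le1+\Omega,\qquad 1-\frac\Omega\kappa\le\exp\Big(-\frac{e^\Omega-1}{1+\Omega}\Big). \tag{7}
$$

*Moreover, for all $\kappa'\ge\kappa$ and all $h\le\Omega$,*

$$
\exp\big(-(e^h-1)/\kappa'\big)\le1-h/\kappa'. \tag{8}
$$

The left side of (8) involves $e^h$, which is what ARKS averages. The right side involves $h$, whose mean we want to certify. For one model, it remains to apply Markov's inequality to a product of the right sides, as in betting-based confidence bounds (Waudby-Smith and Ramdas, 2024).

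To keep the constant over a class, we need a Chernoff bound in which each function retains its own moment generating function.

**Lemma 4.2 (Uniform Chernoff bound).** *Let $(a_j)$ be a countable family of bounded measurable functions with $\bar a_j\le b$ for some $b>0$. Let $(A_j)$ be real numbers. Then*

$$
\ln\mathbb E\sup_j\exp\Big\{A_j+\sum_{i=1}^Na_j(\xi_i)-N\ln P_0e^{a_j}\Big\}
\le\mathbb E\sup_j\Big\{A_j+e^b\sum_{i=1}^N\bar a_j(\xi_i)\Big\}.
$$

This is an analogue, for empirical processes, of the Gaussian inequality of McMullen (1991) and Vitale (1996). Grünwald and Mehta (2019) bound quantities like the left side through Talagrand's inequality, which introduces the largest variance in the class. Bahmani (2022) obtains function-dependent Chernoff bounds by chaining. We give a direct proof.

**Definition 2 (Offset complexity).** For $\gamma>0$, let

$$
\mathcal R^{\rm off}_N(\gamma):=\max\Big\{0,\ \mathbb E\sup_{\theta}\Big[\frac1N\sum_{i=1}^N\varepsilon_i\bar g_\theta(\xi_i)-\gamma\operatorname{Var}g_\theta\Big]\Big\}.
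$$

Recall that $\mathcal R_N=\mathbb E\sup_\theta\frac1N\sum_i\varepsilon_ig_\theta(\xi_i)$. Dropping the offset and replacing $P_0g_\theta$ by an independent copy $g_\theta(\xi_i')$, Jensen's inequality gives $\mathcal R_N^{\rm off}(\gamma)\le2\mathcal R_N$.

## 5 Certifying distributional robustness at the optimal rate

This section states the guarantees. Their proofs are in the appendix.

### 5.1 The fast certificate

**Proposition 5.1 (Fast certificate under distribution shift).**

*(i) Let $\Theta=\{\theta\}$, and let $B\ge\sup l_\theta$ be a constant. Then*

$$
t=\kappa\big(\ln(B/\hat V_\theta)\big)\,\big(1-\delta^{1/N}\big)
$$

*is a valid remainder. In particular, so is $\kappa(\Omega)(1-\delta^{1/N})$, which is at most $\kappa(\Omega)\ln(1/\delta)/N$.*

*(ii) Let $\Theta$ be arbitrary and fix $\eta\in(0,1/2]$. With probability at least $1-\delta$, for all $\theta\in\Theta$ and $\rho\ge0$,*

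$$
\sup_{W_c(P,P_0)\le\rho}\mathbb E_P\ln l_\theta\le\ln\hat V_\theta+\frac\rho\sigma
+\frac{\kappa\ln(1/\delta)}{(1-\eta)^2N}+\frac2{\eta^2}\,\mathcal R_N^{\rm off}\Big(\frac{\eta^3}{32\kappa}\Big).
$$

The choice $\eta=1/2$ gives the remainder

$$
t_N:=\frac{4\kappa\ln(1/\delta)}N+8\,\mathcal R^{\rm off}_N\Big(\frac1{256\kappa}\Big). \tag{9}
$$

Compared with (3), the confidence rate is squared. The complexity term is never larger by more than a numerical factor, and we will see that it is typically of smaller order.

**Proposition 5.2 (Optimality of the constant).** *Let $0<\Omega\le\max c/\sigma$. There is a single loss satisfying (6) with the following properties.*

*(i) For every $N$ and $\delta$, no number below $\Omega(1-\delta^{1/N})$ is a valid remainder for all $P_0$.*

*(ii) Let $\kappa_0<\kappa(\Omega)$. For every sufficiently small $\delta$ and all $N\ge N_0(\delta)$, the number $\kappa_0\ln(1/\delta)/N$ fails to be a valid remainder for some $P_0$.*

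By (7), the bounds in Propositions 5.1(i) and 5.2(i) nearly coincide at every sample size once $\Omega$ is moderately large. For $\Omega=4$ their relative difference is below $3\cdot10^{-5}$. If also $N=10^4$ and $\delta=0.01$, our remainder is about $0.0018$. The bounded-difference argument behind (3) gives $\Omega\sqrt{\ln(1/\delta)/(2N)}\approx0.061$.

**Proposition 5.3 (Rates for model classes).** *Fix $\Omega$ and $\delta$.*

*(i) If $\{\bar g_\theta\}$ is a $P_0$-Donsker class, then $t_N=o(N^{-1/2})$.*

*(ii) Suppose that $\Theta$ lies in the unit ball of a norm on $\mathbb R^D$, the losses are positive, and $\|\ln l_\theta-\ln l_{\theta'}\|_\infty\le L\|\theta-\theta'\|$. Then, for a numerical constant $C$,*

$$
t_N\le C\kappa\,\frac{D\ln(2+LN)+\ln(1/\delta)}N .
$$

**Remark (Tuning the bandwidth).** The proof of Proposition 5.1(ii) bounds $\Delta_N$ using only (6), so $\Theta$ may index pairs $(\theta,\sigma)$. The function $g_\theta$ is $(\max c)$-Lipschitz in $1/\sigma$. Choosing $\sigma\in[\sigma_0,\infty)$ on the training data therefore amounts to one more Lipschitz parameter.

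### 5.2 Certifying all losses at once

The $k$-transform smooths every loss, so a certificate is possible with no model class at all.

**Proposition 5.4 (Model-free certificate).** *Let $\mathcal X=[0,1]^d$ and $c(u,x)=\|u-x\|_2^p$ with $1\le p\le2$. Let $\sigma\le1$, $N\ge\sigma^{-d/p}$ and $\Omega\ge1$, and let $\Theta$ index all losses that satisfy (6). Put*

$$
\psi:=\begin{cases}(N\sigma^{d/p})^{-2p/(2p+d)},&d\le2p,\\[2pt](N\sigma^{d/p})^{-p/d},&d>2p.\end{cases}
$$

*There are constants $C,c_0>0$, depending only on $d$ and $p$, such that the following hold.*

*(i) For every $P_0$, the number $C\kappa\psi+4\kappa\ln(1/\delta)/N$ is a valid remainder if $d\ne2p$. If $d=2p$, the same holds with $\psi$ multiplied by $\ln(eN\sigma^{d/p})$.*

*(ii) There is a $P_0$ such that, with probability at least $c_0$, some $\theta\in\Theta$ satisfies*

$$
\mathbb E_{P_0}\ln l_\theta\ge\ln\hat V_\theta+c_0\psi .
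$$

For fixed $\Omega$ and $d\ne2p$, this determines the order of the remainder jointly in $N$ and $\sigma$. Part (ii) also limits remainders that depend on the data.

Taking $\Omega=d^{p/2}/\sigma$ covers every loss. For the Gaussian kernel with fixed bandwidth, the optimal rates in dimensions $1$, $2$ and $3$ are then $N^{-4/5}$, $N^{-2/3}$ and $N^{-4/7}$. In these dimensions, all losses together are certified at a faster rate than (3) provides for one.

### 5.3 Certifying the expected loss

For $v>0$ and $\tau\ge0$, let $T(v,\tau)$ be the unique $r\ge v$ with

$$
r\ln(r/v)=\tau .
$$

The function $T$ is nondecreasing in both arguments, and $T(v,\tau)\le v+\tau$. Unlike $v+\tau$, it tends to zero as $v\to0$ for every fixed $\tau$.

**Proposition 5.5 (Certificate in the original scale).** *Suppose $l_\theta\le1$ for all $\theta$. Fix $\lambda>0$ and put*

$$
V^+_\theta:=\frac{\lambda\hat V_\theta+2\lambda e^\lambda\mathcal R_N+\ln(1/\delta)/N}{1-e^{-\lambda}} .
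$$

*With probability at least $1-\delta$, for all $\theta\in\Theta$, $\rho\ge0$ and $s\in(0,1]$, and all $P$ with $W_c(P,P_0)\le\rho$,*

$$
\mathbb E_P\,l_\theta\le T\big(V_\theta^+,\rho/\sigma\big),\qquad P(l_\theta\ge s)\le T\big(V^+_\theta/s,\rho/\sigma\big).
$$

*The function $T$ is best possible. Let $\tau>0$, $T(v,\tau)\le1$ and $c(u,x)=|u-x|^p$ with $p\ge1$. There are instances on compact intervals with $l\le1$, $P_0l^k\le v$ and $W_c(P,P_0)\le\sigma\tau$ in which $\mathbb E_Pl$ is arbitrarily close to $T(v,\tau)$.*

This bound uses the same objective and the same complexity as (2) and (3). For fixed $\delta$ and $\lambda=N^{-1/2}$, we have $V_\theta^+=\hat V_\theta+O(\mathcal R_N+N^{-1/2})$.

## 6 Discussion

The logarithm in the ARKS certificate contains a variance penalty. Using it yields the optimal confidence constant, an offset complexity for general classes, and the optimal model-free rates. These fast rates concern the remainder in (2). They do not say that the worst-case risk can be estimated to accuracy $1/N$. As with the original certificate, evaluating the bounds requires the suprema in (1), or upper bounds on them.

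Two questions remain open. Proposition 5.4 leaves a logarithmic gap at $d=2p$. We have also not determined the best dependence of the complexity term on $\eta$ and $\Omega$.

# Appendix

## A Proofs of the two inequalities

### A.1 Proof of Lemma 4.1

Put $y=e^\Omega-1$. The function $f(z)=z(1-e^{-y/z})=\int_0^ye^{-s/z}\,ds$ increases strictly from $0$ to $y$ on $(0,\infty)$. Since $y>\Omega$, the equation $f(\kappa)=\Omega$ has a unique solution.

Clearly $f(\Omega)<\Omega$. Also $f(1)<\int_0^y(1+s)^{-1}ds=\Omega$. The inequality $f(1+\Omega)\ge\Omega$ is equivalent to $e^\Omega-1\ge(1+\Omega)\ln(1+\Omega)$, which follows by comparing derivatives. This proves the first part of (7). The second part follows from $1-\Omega/\kappa=e^{-y/\kappa}$.

For (8), let $\phi(h)=\kappa'\big(1-e^{-(e^h-1)/\kappa'}\big)-h$. Then $\phi(0)=0$ and $\phi(\Omega)=f(\kappa')-\Omega\ge0$. The derivative $\phi'(h)$ has the sign of $h-(e^h-1)/\kappa'$. This expression is strictly concave, vanishes at $0$, and has slope $1-1/\kappa'>0$ there.

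Hence $\phi$ decreases on $(-\infty,0]$, and on $[0,\infty)$ it first increases and then decreases. So $\phi\ge0$ on $(-\infty,\Omega]$, which is (8).

Finally, (8) with $\kappa'=\kappa(\Omega)$ and $h=\Omega'\in(0,\Omega]$ shows that $\kappa(\Omega')\le\kappa(\Omega)$. ∎

### A.2 Proof of Lemma 4.2

By monotone convergence, we may assume that the family has $m<\infty$ members. Neither side changes when a constant is added to $a_j$, so we assume $P_0a_j=0$ and $a_j\le b$. Write $a(x)=(a_j(x))_j$ and $\Lambda=(\ln P_0e^{a_j})_j$ for the corresponding vectors in $\mathbb R^m$.

Call $\Phi:\mathbb R^m\to\mathbb R$ *admissible* if it is convex, nondecreasing in each coordinate, and satisfies $\Phi(z+s\mathbf 1)=\Phi(z)+s$ for all $s\in\mathbb R$.

**One observation.** We claim that, for admissible $\Phi$ and all $z$,

$$
\ln P_0\exp\Phi(z+a-\Lambda)\le P_0\Phi(z+e^ba). \tag{10}
$$

Let $F(x)=\Phi(z+a(x)-\Lambda)$ and $dQ=e^FdP_0/P_0e^F$. Admissibility and two uses of Jensen's inequality give

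$$
F\le\Phi(z-\Lambda)+b\le P_0F+b\le\ln P_0e^F+b .
$$

Thus $Q\le e^bP_0$, and we can write $P_0=e^{-b}Q+(1-e^{-b})R$ for a probability measure $R$.

The Gibbs variational inequality gives $Qa_j\le\Lambda_j+\mathrm{KL}(Q\|P_0)$ for every $j$. By admissibility,

$$
\ln P_0e^F=QF-\mathrm{KL}(Q\|P_0)\le Q\Phi(z+a-Qa).
$$

Since $P_0a=0$, we have $-Qa=(e^b-1)Ra$. Therefore

$$
z+a(x)-Qa=e^{-b}\big(z+e^ba(x)\big)+(1-e^{-b})\,R(z+e^ba).
$$

Apply the convexity of $\Phi$ and integrate over $x\sim Q$. This gives

$$
Q\Phi(z+a-Qa)\le e^{-b}Q\Phi(z+e^ba)+(1-e^{-b})R\Phi(z+e^ba)=P_0\Phi(z+e^ba),
$$

which proves (10).

**Iteration.** For $0\le n\le N$, define

$$
\Phi_n(z)=\mathbb E\max_j\Big\{z_j+e^b\sum_{i>n}a_j(\xi_i)\Big\},\qquad S_n=(A_j)_j+\sum_{i\le n}\big(a(\xi_i)-\Lambda\big).
$$

Each $\Phi_n$ is admissible, and $P_0\Phi_n(z+e^ba)=\Phi_{n-1}(z)$. Conditioning on $\xi_1,\dots,\xi_{n-1}$ and applying (10) gives $\mathbb Ee^{\Phi_n(S_n)}\le\mathbb Ee^{\Phi_{n-1}(S_{n-1})}$. Hence $\ln\mathbb Ee^{\Phi_N(S_N)}\le\Phi_0(S_0)$, which is the lemma. ∎

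## B Proofs of theoretical guarantees

We use the following standard combination of symmetrization and contraction. If $\phi$ is $L$-Lipschitz and the $A_\theta$ are deterministic, then

$$
\mathbb E\sup_\theta\Big\{A_\theta+\sum_i\big[\phi(f_\theta(\xi_i))-P_0\phi(f_\theta)\big]\Big\}
\le\mathbb E\sup_\theta\Big\{A_\theta+2L\sum_i\varepsilon_if_\theta(\xi_i)\Big\}. \tag{11}
$$

To see this, introduce an independent sample and signs, and assign $A_\theta/2$ to each of the two samples. The left side is then at most $\mathbb E\sup_\theta\{A_\theta+2\sum_i\varepsilon_i\phi(f_\theta(\xi_i))\}$. The contraction principle with an additive term (Meir and Zhang, 2003, Lemma 5) allows $\phi(f_\theta)$ to be replaced by $Lf_\theta$.

### B.1 Proof of Proposition 5.1

**Part (i).** We omit $\theta$. For $v\in(0,B)$, put $\kappa_v=\kappa(\ln(B/v))$. Call $v$ *bad* if

$$
P_0g-\ln v>\kappa_v(1-\delta^{1/N}).
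$$

Fix a bad $v$ and let $h=g-\ln v$, so that $h\le\ln(B/v)$. By (8), the factors $1-h(\xi_i)/\kappa_v$ are positive, and on the event $\{\hat V\le v\}$,

$$
\prod_{i=1}^N\Big(1-\frac{h(\xi_i)}{\kappa_v}\Big)\ge\exp\Big(-\frac N{\kappa_v}\Big(\frac{\hat V}v-1\Big)\Big)\ge1 .
$$

The product has mean $(1-P_0h/\kappa_v)^N<\delta$. By Markov's inequality, $\Pr(\hat V\le v)\le\delta$.

The events $\{\hat V\le v\}$ are nested, so their union over all bad $v$ also has probability at most $\delta$. Outside this union, either $\hat V<B$ and $\hat V$ is not bad, or $\hat V=B$ and $P_0g\le\ln\hat V$. In both cases (5) holds with the stated $t$.

For the last assertion, take $B=\sup l=\sup l^k$. Then $\ln(B/\hat V)\le\Omega$, and $\kappa(\cdot)$ is nondecreasing.

**Part (ii).** Put

$$
\beta=1-\eta,\qquad\kappa'=\frac\kappa\beta\le2\kappa,\qquad\lambda=\frac\beta{\kappa'},\qquad
t=\frac{\ln(1/\delta)}{\lambda N}+\frac2{\eta^2}\mathcal R^{\rm off}_N\Big(\frac{\eta^3}{32\kappa}\Big).
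$$

We must show that $\Pr(\Delta_N>t)\le\delta$. Let $h_\theta=\bar g_\theta+t$ and $\Theta'=\{\theta:\sup h_\theta\le\Omega\}$. The set $\Theta'$ is deterministic.

If $\Delta_N>t$, then some $\theta$ satisfies $\hat P_Ne^{h_\theta}<1$. For this $\theta$ we have $\inf h_\theta<0$, so $\theta\in\Theta'$ by (6). We may therefore assume that $\Theta'$ is nonempty.

For $\theta\in\Theta'$ we have $|h_\theta|\le\Omega$, because $t\ge0$. Define

$$
w_\theta=1-h_\theta/\kappa',\qquad a_\theta=\beta\ln w_\theta .
$$

Since $\Omega/\kappa'\le1-\eta$, we have $\eta\le w_\theta\le2$ and $\operatorname{osc}w_\theta\le1-\eta$. We need four properties of $a_\theta$.

(a) By (8), $a_\theta\ge-\lambda(e^{h_\theta}-1)$. Hence $\hat P_Ne^{h_\theta}<1$ implies $\sum_ia_\theta(\xi_i)>0$.

(b) We have $\bar a_\theta\le\operatorname{osc}a_\theta\le\ln\big(1+\frac{1-\eta}\eta\big)=\ln(1/\eta)$.

(c) We have $a_\theta=\phi(\bar g_\theta)$, where $\phi(z)=\beta\ln\big(1-\min\{z+t,\Omega\}/\kappa'\big)$ is $(\lambda/\eta)$-Lipschitz.

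(d) On $(0,2]$, the second derivative of $w^\beta$ is at most $-\beta\eta/4$. So $w^\beta\le1+\beta(w-1)-\beta\eta(w-1)^2/8$ there. Using $P_0h_\theta=t$ and $P_0h_\theta^2\ge\operatorname{Var}g_\theta$, we get

$$
\ln P_0e^{a_\theta}\le P_0w_\theta^\beta-1\le-\lambda t-\frac{\lambda\eta}{16\kappa}\operatorname{Var}g_\theta .
$$

Now set $A_\theta=-\frac{N\lambda\eta}{16\kappa}\operatorname{Var}g_\theta$ and

$$
Z=\sup_{\theta\in\Theta'}\Big\{A_\theta+\sum_ia_\theta(\xi_i)-N\ln P_0e^{a_\theta}\Big\}.
$$

By (a) and (d), $\Delta_N>t$ implies $Z>N\lambda t$. By (b), Lemma 4.2 applies with $e^b=1/\eta$. Combining it with (c) and (11) gives

$$
\ln\mathbb Ee^Z\le\mathbb E\sup_{\theta\in\Theta'}\Big\{A_\theta+\frac{2\lambda}{\eta^2}\sum_i\varepsilon_i\bar g_\theta(\xi_i)\Big\}
\le\frac{2N\lambda}{\eta^2}\,\mathcal R^{\rm off}_N\Big(\frac{\eta^3}{32\kappa}\Big)=N\lambda t-\ln\frac1\delta .
$$

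Markov's inequality gives $\Pr(Z>N\lambda t)\le\delta$. ∎

### B.2 Proof of Proposition 5.2

Choose $x_0,x_1$ with $c(x_1,x_0)\ge\sigma\Omega$, and let $\ln l(u)=\min\{\Omega,c(u,x_0)/\sigma\}$. Then $0\le\ln l\le g\le\Omega$. Both $\ln l$ and $g$ equal $0$ at $x_0$ and $\Omega$ at $x_1$.

Let $P_0$ put mass $q$ at $x_1$ and mass $1-q$ at $x_0$. Let $S$ be the number of observations equal to $x_1$, and put $y=e^\Omega-1$. With $P=P_0$, the certificate (2) requires

$$
t\ge q\Omega-\ln(1+yS/N)\ge q\Omega-yS/N. \tag{12}
$$

(i) If $q<1-\delta^{1/N}$, then $\Pr(S=0)>\delta$, so a valid $t$ is at least $q\Omega$. Let $q$ increase to $1-\delta^{1/N}$.

(ii) Put $s=e^{-y/\kappa}=1-\Omega/\kappa$ and $I=1-s+s\ln s>0$. Then $\Omega-sy=\kappa I$. Fix a positive $\kappa_1\in(\kappa_0,\kappa)$, and set

$$
\nu=\frac{\kappa_1\ln(1/\delta)}{\kappa I},\qquad q=\frac\nu N .
$$

On the event $\{S\le s\nu\}$, inequality (12) forces $Nt\ge\nu\kappa I=\kappa_1\ln(1/\delta)$. As $N\to\infty$, the probability of this event tends to $\Pr(\mathrm{Poisson}(\nu)\le s\nu)$.

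By Stirling's formula at $\lfloor s\nu\rfloor$, this limit is at least $e^{-\nu I-O(\ln\nu)}=\delta^{\kappa_1/\kappa+o(1)}$ as $\delta\to0$. It therefore exceeds $\delta$ for all small $\delta$. ∎

### B.3 Proof of Proposition 5.3

We begin with a chaining bound in the manner of Liang et al. (2015). Let $H(r)$ be the logarithm of the $r$-covering number of $\{g_\theta\}$ in the seminorm $\operatorname{osc}$, with centers in the class.

**Lemma B.1 (Chaining).** *Let $0<\gamma\le2/\Omega$, $r_0>0$, $r_j=2^{-j}r_0$ and $J\ge0$. Then*

$$
\mathcal R^{\rm off}_N(\gamma)\le\gamma r_0^2+\frac{2H(r_0)}{\gamma N}+r_J+6\sum_{j=1}^Jr_j\sqrt{\frac{H(r_j)}N}.
$$

*Proof.* Let $g_j$ be a nearest point to $g$ in a minimal $r_j$-cover. Then $\|\bar g-\bar g_j\|_\infty\le r_j$ and $\operatorname{Var}g\ge\frac12\operatorname{Var}g_0-r_0^2$. Write

$$
\bar g=\bar g_0+\sum_{j=1}^J(\bar g_j-\bar g_{j-1})+(\bar g-\bar g_J).
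$$

The last term contributes at most $r_J$. The $j$th increment ranges over at most $e^{2H(r_j)}$ functions bounded by $3r_j$. By the sub-Gaussian maximal inequality, it contributes at most $6r_j\sqrt{H(r_j)/N}$.

For the first term, put $\mu=\gamma/2$. Since $\mu|\bar g_0|\le1$, we have $\mathbb Ee^{\mu\varepsilon_i\bar g_0(\xi_i)}\le1+\mu^2\operatorname{Var}g_0$. So $\exp\{\mu\sum_i\varepsilon_i\bar g_0(\xi_i)-N\mu^2\operatorname{Var}g_0\}$ has mean at most one. Summing over the cover and using Jensen's inequality gives

$$
\mathbb E\max_{g_0}\Big\{\frac1N\sum_i\varepsilon_i\bar g_0(\xi_i)-\frac\gamma2\operatorname{Var}g_0\Big\}\le\frac{H(r_0)}{\mu N}.
$$

Adding the contributions proves the lemma. ∎

From now on $\gamma=1/(256\kappa)$, which is at most $2/\Omega$.

**Part (i).** Let $Y(r)$ be the supremum of $|\frac1N\sum_i\varepsilon_i\bar g_\theta(\xi_i)|$ over all $\theta$ with $\operatorname{Var}g_\theta\le r^2$, with $\sup\emptyset=0$. Let $Y=Y(\infty)$. Splitting the class according to the variance gives

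$$
\mathcal R_N^{\rm off}(\gamma)\le\mathbb EY(r)+\mathbb E(Y-\gamma r^2)_+\le\mathbb EY(r)+\frac{\mathbb EY^2}{4\gamma r^2}.
$$

The class $\{\bar g_\theta\}\cup\{0\}$ is uniformly bounded and Donsker. By asymptotic equicontinuity in mean and symmetrization (van der Vaart and Wellner, 1996, Section 2.3),

$$
\mathbb EY=O(N^{-1/2}),\qquad\lim_{r\to0}\limsup_{N\to\infty}\sqrt N\,\mathbb EY(r)=0 .
$$

The Efron–Stein inequality bounds the variance of $Y$ by $2\Omega^2/N$, so $\mathbb EY^2=O(1/N)$. Multiply the bound on $\mathcal R_N^{\rm off}(\gamma)$ by $\sqrt N$, let $N\to\infty$, and then let $r\to0$.

**Part (ii).** By (1), $\|g_\theta-g_{\theta'}\|_\infty\le\|\ln l_\theta-\ln l_{\theta'}\|_\infty$. The volume bound for nets then gives $H(r)\le D\ln(1+4L/r)$. Apply Lemma B.1 with $r_0=1/N$ and $J=0$, and substitute in (9). ∎

### B.4 Proof of Proposition 5.4

Put $\alpha=d/p$ and $\zeta=1/(N\sigma^\alpha)\le1$. Thus $\psi=\zeta^{2/(2+\alpha)}$ if $\alpha\le2$, and $\psi=\zeta^{1/\alpha}$ otherwise. Constants $C$ depend only on $d$ and $p$.

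**Entropy of the transformed losses.** We show that

$$
H(r)\le C(\sigma r)^{-\alpha}\qquad\text{for all }r>0. \tag{13}
$$

Bounds of this type are known for optimal transport potentials (Hundrieser et al., 2024), and we include the argument for completeness. It uses the theorem of Bronshtein (1976): for $\epsilon\le1$, the convex functions on $[0,1]^d$ with supremum norm and Lipschitz constant at most $K$ have a uniform $\epsilon$-cover of log-cardinality at most $C_{d,K}\,\epsilon^{-d/2}$.

For $\tau\in(0,1]$, let $c_\tau(z)=(\|z\|_2^2+\tau^2)^{p/2}$. For $\|z\|_2\le\sqrt d$, direct computation gives

$$
0\le c_\tau(z)-\|z\|_2^p\le\tau^p,\qquad\|\nabla c_\tau(z)\|_2\le2\sqrt{d+1},\qquad\nabla^2c_\tau(z)\preceq2\tau^{p-2}I .
$$

Let $f(x)=\sup_u\{\sigma\ln l(u)-c_\tau(u-x)\}$. Then $0\le\sigma g-f\le\tau^p$. The function

$$
x\mapsto\tau^{2-p}\big(f(x)-f(0)\big)+\|x\|_2^2
$$

is a supremum of convex functions, hence convex. Its supremum norm and Lipschitz constant are bounded in terms of $d$ alone.

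Bronshtein's theorem with $\epsilon=\tau^2$ covers the functions $f-f(0)$ within uniform distance $\tau^p$, with log-cardinality at most $C\tau^{-d}$. This covers the functions $\sigma g$ within $3\tau^p$ in oscillation. Moving the centers into the class doubles the radius, so $H(6\tau^p/\sigma)\le C\tau^{-d}$.

This is (13) for $\sigma r\le6$. It extends to all $r$ because $H$ is nonincreasing and vanishes when $\sigma r\ge2d^{p/2}$.

**Part (i).** By (13), $H(r)/N\le C\zeta r^{-\alpha}$. Lemma B.1 with $r_0=\zeta^{1/(2+\alpha)}$ gives

$$
\mathcal R^{\rm off}_N(\gamma)\le C\kappa\,\zeta^{2/(2+\alpha)}+r_J+C\sqrt\zeta\sum_{j=1}^Jr_j^{1-\alpha/2}.
$$

If $\alpha<2$, let $J\to\infty$. The last term is then at most $C\sqrt\zeta\,r_0^{1-\alpha/2}=C\psi$.

If $\alpha\ge2$, then $\zeta^{2/(2+\alpha)}\le\zeta^{1/\alpha}=\psi$. Let $J$ be the first index with $r_J\le\zeta^{1/\alpha}$. For $\alpha>2$, the last term is at most $C\sqrt\zeta\,r_J^{1-\alpha/2}\le C\psi$. For $\alpha=2$, it is at most $C\psi J\le C\psi\ln(e/\zeta)$. Substituting in (9) proves (i).

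**Part (ii).** Let $m_*=N\zeta^{2/(2+\alpha)}$ if $\alpha\le2$, and $m_*=N$ otherwise. Then $1\le N\zeta\le m_*\le N$.

Take the regular grid in $[0,1]^d$ with $\lfloor m_*^{1/d}\rfloor+1$ points per side, including the endpoints. It has $m\in[m_*,2^dm_*]$ points $x_1,\dots,x_m$, with $m\ge2$ and mutual distances at least $m_*^{-1/d}$. Let $P_0$ be uniform on the grid. Let $N_j$ count the observations at $x_j$, and put

$$
G=\sum_j\Big(\frac1m-\frac{N_j}N\Big)_+=\frac1{2N}\sum_j\Big|N_j-\frac Nm\Big| .
$$

Each $N_j$ has variance $v=\frac Nm(1-\frac1m)\ge2^{-d-1}$ and fourth central moment at most $3v^2+v\le Cv^2$. Hölder's inequality gives $\mathbb E|N_j-N/m|\ge\sqrt v/C$, and hence $\mathbb EG\ge\sqrt{m/N}/C$. By Cauchy–Schwarz, $\mathbb EG^2\le m/(4N)$. The Paley–Zygmund inequality now provides $c_1=c_1(d)\in(0,1/2]$ such that

$$
\Pr\big(G\ge c_1\sqrt{m_*/N}\big)\ge c_1. \tag{14}
$$

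Set $A=c_1m_*^{-1/\alpha}/\sigma$. If $\alpha\le2$, then $A=c_1\zeta^{1/(2+\alpha)}$. If $\alpha>2$, then $A=c_1\zeta^{1/\alpha}$. In both cases,

$$
A\le c_1\sqrt{m_*/N},\qquad A\sqrt{m_*/N}=c_1\psi .
$$

Let $\mathcal S=\{j:N_j<N/m\}$, and define a loss by

$$
\ln l(u)=\max\Big\{0,\ \max_{j\in\mathcal S}\big(A-\|u-x_j\|_2^p/\sigma\big)\Big\}.
$$

Then $0\le\ln l\le g\le A\le\Omega$, so $l$ belongs to the class. For $i\ne j$ and every $u$,

$$
\|u-x_i\|_2^p+\|u-x_j\|_2^p\ge2^{1-p}m_*^{-1/\alpha}\ge\sigma A .
$$

It follows that $g(x_i)=\ln l(x_i)=A\,\mathbf 1\{i\in\mathcal S\}$ for every $i$. In particular, $P_0g-\hat P_Ng=AG$.

Hoeffding's lemma gives $\ln\hat V\le\hat P_Ng+A^2/8$. On the event in (14) we have $A\le G$, and therefore

$$
\mathbb E_{P_0}\ln l-\ln\hat V\ge AG-\frac{A^2}8\ge\frac78AG\ge\frac78c_1^2\,\psi .
$$

Take $c_0=7c_1^2/8$. ∎

### B.5 Proof of Proposition 5.5

**Sampling error.** Let $V_\theta=P_0l_\theta^k$ and $a_\theta=-\lambda l^k_\theta$. Then $\bar a_\theta\le\lambda$. Convexity of the exponential on $[0,1]$ gives $\ln P_0e^{a_\theta}\le-(1-e^{-\lambda})V_\theta$. Also $a_\theta=-\lambda e^{\min\{g_\theta,0\}}$ is a $\lambda$-Lipschitz function of $g_\theta$.

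Lemma 4.2 and (11), with $A_\theta=0$, give

$$
\ln\mathbb E\sup_\theta\exp\big\{N\big[(1-e^{-\lambda})V_\theta-\lambda\hat V_\theta\big]\big\}\le2N\lambda e^\lambda\mathcal R_N .
$$

By Markov's inequality, with probability at least $1-\delta$ we have $V_\theta\le V_\theta^+$ for all $\theta$.

**Distribution shift.** Let $(U,X)$ be an optimal coupling of $P$ and $P_0$. Put

$$
Y=\min\{l_\theta(U)/s,\,1\},\qquad Y'=l^k_\theta(X)/s .
$$

By (4), $Y\le Y'e^{c(U,X)/\sigma}$. Since $Y\le1$, this gives $Y\ln(Y/Y')\le c(U,X)/\sigma$, with the convention $0\ln0=0$.

The function $(y,y')\mapsto y\ln(y/y')$ is jointly convex. So $r=\mathbb EY$ satisfies

$$
r\ln\frac r{V_\theta/s}\le\frac\rho\sigma .
$$

Thus $r\le T(V_\theta/s,\rho/\sigma)\le T(V^+_\theta/s,\rho/\sigma)$. Both bounds follow, because $r\ge P(l_\theta\ge s)$ for every $s$, and $r=\mathbb E_Pl_\theta$ when $s=1$.

**Sharpness.** Fix $r\in(v,T(v,\tau))$. Since $r\ln(r/v)<\tau$, we can choose $a$ with $e^{-\tau/r}<a<v/r$. Put $x_1=(\sigma\ln(1/a))^{1/p}$.

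On $[0,L]$ with $L>x_1$, let $l(u)=(1-u/\epsilon)_+$ with $0<\epsilon<x_1$. Let $P_0$ put mass $r$ at $x_1$ and mass $1-r$ at $L$. Obtain $P$ by moving the first mass to $0$. Then

$$
\mathbb E_Pl=r,\qquad W_c(P,P_0)\le r\sigma\ln(1/a)<\sigma\tau .
$$

As $\epsilon\to0$ and $L\to\infty$, we have $P_0l^k\to ra<v$. So $P_0l^k\le v$ for small $\epsilon$ and large $L$. Since $r$ can be taken arbitrarily close to $T(v,\tau)$, the claim follows. ∎
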